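# A GEIRINGER THEOREM FOR SLP-CROSSOVER: THE STRUCTURAL BIAS OF RECOMBINING STRAIGHT LINE PROGRAMS

Claude

*Autonomous unpublished manuscript*

The slp-crossover copies a subexpression of one straight line program (slp) over a segment of another. We ask which programs it favors when it acts repeatedly on an infinite population, without selection or mutation. We consider programs of large length $L$ whose references initially have bounded range and whose subexpression spans initially have exponential tails. For $n\le cL\log L$, the effective code in generation $n$ is distributed, up to an error $C\exp(-cn/L)$, as that of a sequence of independent identically distributed instructions, each reading only terminals and an unbroken run of its immediate predecessors. For random initialization with a bounded window, this distribution and its mean effective length are explicit. Over $\{+,-,*\}$, programs of this form cannot compute $x_1^3+x_2^3+x_3^3$, so such targets become exponentially rare during this period. For fixed $L$, we also prove that populations with sufficiently few composite expressions lose them at rate $1/n$.

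Keywords: Genetic programming; slp; crossover bias; Geiringer theorem.

## 1. Introduction

A recombination operator in Genetic Programming (GP) has preferences of its own, which are exposed by letting it act with no fitness function. For strings, Geiringer's theorem says that the positions become independent while their marginals are preserved [2]. There is a version for homologous crossover of trees [3]. Poli, Rowe, Stephens and Wright extended the notion of linkage equilibrium to subtree crossover on linear structures, where primitives also diffuse between positions [4]. The size bias of subtree crossover is studied in [5, 6], and unequal crossover of repeated units in [7].

Programs with shared subexpressions are harder to analyze, because crossover also rewrites their references. Subgraph crossovers have been assessed experimentally [8, 9], and the recent runtime analysis of Cartesian GP in [10] concerns mutation. We know of no limit theorem for a crossover that extracts and relocates a subgraph.

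This paper gives one for the *slp-crossover* of Alonso, Montaña, Puente and Borges [1], the most successful operator in their experiments. It collects the instructions needed to evaluate one variable, packs them into consecutive positions, and writes them over a random segment of the other parent. Its purpose is to transport subexpressions. We ask which expressions survive when this is done many times.

Under a locality assumption on the initial population, the instructions approach independence, as in the closest earlier work [4]. There is also a second effect, with no counterpart for strings: all gaps between an instruction and its arguments close. The resulting programs are not universal. Thus the operator suppresses some very simple target functions which one-point, two-point and uniform crossover leave at constant frequency.

The main theorem concerns an infinite population, a large length $L$, and the first $cL\log L$ generations. By the end of that period its error is a negative power of $L$. It covers random initialization with a bounded window, but not the unrestricted initialization used in [1].

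Section 2 defines the model and studies the limiting class of programs. Section 3 proves the main theorem, and section 4 derives its consequences for effective code. Section 5 treats fixed length and unbounded time. Section 6 collects conclusions and open questions.

## 2. Straight Line Programs and *slp*-Crossover

Fix a finite set $F$ of functions, of maximum arity $a\ge1$, and a finite nonempty set $T$ of terminals. An slp of length $L$ is a sequence of instructions $I_1,\dots,I_L$. Instruction $I_i$ assigns to $u_i$ a function from $F$ applied to terminals and earlier variables. The output is $u_L$. We say that larger positions are *above* smaller ones.

We record an argument $u_{i-d}$ of $I_i$ by its *offset* $d$, so that instructions at different positions can be compared.

**Definition 2.1.** The *rank* $r(I)$ is the number of distinct offsets of $I$. The instruction is *flat* if $r(I)=0$. It is *tight* if its set of offsets is $\{1,\dots,r(I)\}$, and *loose* otherwise. Its *type* $\bar I$ is the tight instruction obtained by replacing its $s$-th smallest offset by $s$, for every $s$. The finite set of types is denoted by $\mathcal A$.

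### 2.1. *The population model*

Let $S_k$ be the set of positions reachable from $k$ by following references, including $k$. The *effective code* consists of the instructions in $S_L$, renumbered consecutively.

**Definition 2.2.** (slp-crossover [1], with uniform choices) Given a donor $X$ and a recipient $Y$, choose $k$ uniformly in $[1,L]$, put $m=|S_k(X)|$, and choose $t$ uniformly in $[m,L]$. The offspring $Z$ is $Y$ with positions $t-m+1,\dots,t$ replaced by the instructions of $S_k(X)$, in order and with references renamed accordingly. These $m$ instructions form the *block*.

A population is a probability distribution on slp's of length $L$. Given $\mu_0$, let $\mu_{n+1}$ be the law of $Z$ when $X,Y$ are independent with law $\mu_n$. We write $P_n,E_n$ for probability and expectation in generation $n$, including the choices of $k$ and $t$.

Copying preserves the type of an instruction, increases none of its offsets, and keeps a tight instruction tight. No reference leaves a block.

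**Definition 2.3.** Let $R$ be a positive integer. A population is *$R$-local* if all its offsets are at most $R$ and

$$P(k-\min S_k\ge s)\le R\exp(-s/R)\qquad\text{for all }k\text{ and all }s\ge 0.$$

**Example 2.1.** In *random initialization with window $W$*, all choices are independent. Each function is uniform in $F$, and each argument is uniform among the terminals and the at most $W$ preceding variables. Every instruction is flat with probability at least $(|T|/(|T|+W))^a$, and no path of references crosses $W$ consecutive flat instructions. Hence this population is $R$-local for some $R\ge W$ independent of $L$.

### 2.2. *What tight programs compute*

**Example 2.2.** The following slp computes $x_1^3+x_2^3+x_3^3$ with offsets at most 3. Its loose instructions are $I_5$ and $I_8$.

$$\begin{array}{llll}u_1:=x_1*x_1&u_2:=u_1*x_1&u_3:=x_2*x_2&u_4:=u_3*x_2\\ u_5:=u_4+u_2&u_6:=x_3*x_3&u_7:=u_6*x_3&u_8:=u_7+u_5\end{array}$$

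Loose instructions cannot be avoided here. To show this we factor the leading form, that is, the homogeneous part of highest degree. This idea comes from work on algebraic branching programs of width two [11, 12].

**Proposition 2.1.** *Let $F=\{+,-,*\}$ and let $T$ consist of variables and real constants. If an slp with only tight instructions computes a nonzero polynomial, then its leading form has no irreducible real factor of degree greater than two. In particular, no such slp computes $x_1^3+x_2^3+x_3^3$.*

**Proof.** Call a polynomial *simple* if it is zero or has the stated property. Simplicity is preserved by products and by adding a polynomial of degree at most two. Put $u_0=0$. We show by induction that every real linear combination of $u_{i-1},u_i$ is simple. This is clear for $i=1$.

Consider $p=\alpha u_i+\beta u_{i+1}$. If $I_{i+1}$ is flat, then $\deg u_{i+1}\le2$ and $p$ is simple. Otherwise one operand is $u_i$, and the other, $v$, is $u_i$, $u_{i-1}$ or a terminal. For a sum or difference, $p$ is a combination of $u_{i-1},u_i$ plus a polynomial of degree at most one. For a product, $p=u_i(\alpha+\beta v)$. In both cases $p$ is simple.

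Finally, $x_1^3+x_2^3+x_3^3$ is irreducible, since it defines a smooth complex projective plane curve. □

## 3. The Equilibrium of *slp*-Crossover

In sections 3 and 4, $c$ and $C$ denote positive constants that depend only on $F,T,R$ and may change between occurrences.

**Theorem 3.1. (Main Theorem)** *There are $c,C>0$ with the following property. If $L\ge C$ and $\mu_0$ is $R$-local, there is a distribution $\pi$ on the tight instructions, with $\pi(\mathrm{flat})\ge c$, such that*

$$d_{TV}\big(\text{law of }(I_i,\dots,I_{i+s-1})\text{ under }\mu_n,\ \pi^{\otimes s}\big)\le Cs\exp(-cn/L)\tag{1}$$

*whenever $n\le cL\log L$ and $L/2\le i\le i+s-1\le L$.*

*If the instructions are independent under $\mu_0$, and the types at positions greater than $R$ have a common law $\pi_0$, one can take $\pi=\pi_0$.*

We follow the ancestry of one instruction, as is usual in population genetics. Whether it is copied depends only on the code above it. When it is copied as the top of a block, that code is replaced by an independent sample. These two facts give a maximum principle for the conditional law of its type. The principle is only approximate, because the law of $t$ depends on $m$, and much of the proof controls this error. Throughout, $L$ is sufficiently large.

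### 3.1. *Contexts and a comparison principle*

Put $\ell=\lceil\sqrt L\rceil\ge R$ and

$$e_i=\max\{k-i:\ k\ge i,\ \min S_k\le i\}.$$

Then $e_{i-1}\le e_i+1$. The *context* $z_i$ of position $i$ consists of $i$, $e_i$, and the following data for each position $v\le L$ with $i<v\le i+\max(e_i,\ell)$: the type of $I_v$, and the set of positions $\ge i$ to which it refers. These data also tell whether $I_v$ refers below $i$. We consider the finitely many contexts of slp's with offsets at most $R$, and write $e(z)$ for the second entry of $z$.

**Lemma 3.1.**

*(i) If the block misses $i$, then $z_i(Z)$ is determined by $z_i(Y)$, the block and $t$. Moreover $e_i(Z)\le e_i(Y)$. If the block misses $[i,i+\max(e_i(Y),\ell)]$, the context is unchanged.*

*(ii) The pair $(z_v(X),k)$ determines whether $v\in S_k(X)$. If so, it determines $j=|S_k\cap(v,k]|$, and $j\le k-v\le e_v(X)$. The copy of $I_v$, at position $t-j$, has a context of the form $G(z_v(X),k,t,Y)$, with $e(G)\le j+e_t(Y)$. If $j=0$, then $G=z_t(Y)$.*

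**Proof.** (i) A block below $i$ changes nothing above $i$. Suppose the block is above $i$. Since no reference leaves it, a position above $i$ reaches $[1,i]$ in $Z$ exactly when it does so in $Y$ by a path avoiding the block. All such paths, until they enter $[1,i]$, are recorded in $z_i(Y)$.

(ii) If $v\in S_k$, then $k\le v+e_v$, so the context records all paths from $k$ within $[v,k]$. It therefore gives the types of the top $j$ instructions of the block and their renamed references to positions $\ge t-j$. The instructions above $t$ come from $Y$. If one of them reaches $[1,t-j]$, it reaches $[1,t]$ in $Y$. □

The recipe for $G$, and the bound on $e(G)$, make sense for every $t\in(j,L]$, even if $t<m$. We use it in this range, discarding outcomes that are not contexts.

For $A\subseteq\mathcal A$ and a context $z$ at position $i$, define

$$\rho_n(z)=P_n(z_i=z),\qquad \rho_n^A(z)=P_n(z_i=z,\ \bar I_i\in A),\qquad p_n(A)=\frac1L\sum_z\rho_n^A(z).$$

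Thus $\rho_n$ has mass one at each position. Define a positive linear operator $K_n=K_n'+K_n''$ on measures on contexts by

$$(K_n'\sigma)(z')=\sum_z\sigma(z)\,P_n(\text{the block misses the position of }z\text{ and turns }z\text{ into }z'),$$

$$(K_n''\sigma)(z')=\frac1{L^2}\sum_z\sigma(z)\sum_k\sum_{t=j+1}^LP_n\big(G(z,k,t,Y)=z'\big).$$

Here $k$ runs over the positions strictly above that of $z$ which reach it.

The true probability of $t$ is $q_m(t)=\mathbf 1_{t\ge m}/(L-m+1)$, and $K''_n$ replaces it by $1/L$. The error of this replacement, including the case $j=0$, is dominated by

$$\Delta_n(z')=E_n\sum_{v\in S_k(X)}\sum_{t=j+1}^L\Big|q_m(t)-\frac1L\Big|\,\mathbf 1\{G(z_v(X),k,t,Y)=z'\}.$$

Since copying preserves types, Lemma 3.1 gives the pointwise inequality

$$\Big|\rho_{n+1}^A-K_n\rho_n^A-\frac{p_n(A)}L\rho_n\Big|\le\Delta_n.\tag{2}$$

The term $p_n(A)\rho_n/L$ is the contribution of $j=0$.

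We accumulate all errors in one measure. Let $\xi_0$ be $\rho_0$ restricted to positions at most $R$, and put

$$\xi_{n+1}=K_n\xi_n+2\Delta_n+\frac1L|\rho_{n+1}-\rho_n|.\tag{3}$$

**Lemma 3.2.** *Let $h_0,b_n\in[0,1]$ and $h_{n+1}=h_n+(b_n-h_n)/L$. Suppose that measures $\sigma_n$ satisfy*

$$\sigma_0\le h_0\rho_0+\xi_0,\qquad \sigma_{n+1}\le K_n\sigma_n+\frac{b_n}L\rho_n+\Delta_n.$$

*Then $\sigma_n\le h_n\rho_n+\xi_n$ for all $n$.*

**Proof.** We have $h_n\in[0,1]$. By (2) with $A=\mathcal A$, $K_n\rho_n\le\rho_{n+1}-\rho_n/L+\Delta_n$. Hence, by induction,

$$\sigma_{n+1}\le h_n\rho_{n+1}+\frac{b_n-h_n}L\rho_n+K_n\xi_n+2\Delta_n\le h_{n+1}\rho_{n+1}+\xi_{n+1}.\qquad\square$$

### 3.2. *Control of the error*

We need subexpressions to remain short. A direct estimate covers an initial period, after which Lemma 3.2 takes over.

**Lemma 3.3.** *Let $\psi(s)=(s+1)^{-2}\exp(-s/(2R))$. There are constants $c_1,\delta_0>0$ such that, for $n\le n_1=\lfloor c_1L\rfloor$ and all $i,s$,*

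$$P_n(e_i\ge s)\le C\psi(s),\qquad p_n(\mathrm{flat})\ge\delta_0.$$

**Proof.** Let $\Psi_n=\max_{i,s}P_n(e_i\ge s)/\psi(s)$. Locality and a union bound over $k\ge i+s$ give $\Psi_0\le C$.

For the chosen $k$, the event $k-\min S_k=s$ requires $k>s$ and $e_{k-s}\ge s$. Its probability is thus at most $(L-s)\Psi_n\psi(s)/L$. On this event $m\le s+1$, so $q_m\le1/(L-s)$. Summing over $s\ge j$ gives

$$P_n(t=i+j,\ m>j)\le C\Psi_n\psi(j)/L.$$

We also have $\sum_{j\ge0}\psi(j)\psi(\max(s-j,0))\le C\psi(s)$. Lemma 3.1 and the independence of $Y$ now yield $\Psi_{n+1}\le\Psi_n+C\Psi_n^2/L$. This proves the first assertion for small $c_1$.

The lowest instruction of every $S_k$ is flat, and at most $e_i+1$ values of $k$ have $\min S_k=i$. So $L\le\sum_i(e_i+1)\mathbf 1\{I_i\text{ flat}\}$. Taking expectations and using Cauchy–Schwarz gives $1\le Cp_n(\mathrm{flat})^{1/2}$. □

Let $B$ be the set of non-flat types. Lemma 3.2, with $h_0=1$ and $b_n=p_n(B)$, gives a sequence $h_n^B$ such that

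$$\rho_n^B\le h_n^B\rho_n+\xi_n,\qquad h_{n_1}^B\le1-2\delta,\qquad\text{where }2\delta=\delta_0(1-\exp(-c_1/2)).\tag{4}$$

Consider a coin with probability $\delta$ of heads. Let $w(f)$ be the expected number of tosses needed to complete a run of $R$ heads when the current run has length $f$. Then $w(R)=0$, $w(0)\ge 2$, and for $f<R$,

$$1\le w(f)\le w(0),\qquad \delta w(f+1)+(1-\delta)w(0)=w(f)-1.\tag{5}$$

Fix $\lambda>1$ with $\lambda^2\le\exp(1/(2R))$ and $\gamma:=\lambda^2(1-1/w(0))<1$.

For a nonnegative sequence $y=(y_i)$ and a nonnegative measure $\sigma$, put

$$\|y\|=\frac1L\sum_iy_i+\max_{i\ge L/2}y_i,\qquad[\sigma]_i=\sum_{z\text{ at }i}\sigma(z)\lambda^{e(z)},\qquad\|\sigma\|=\big\|([\sigma]_i)_i\big\|.$$

Entries with $i>L$ are zero. Let $\varepsilon_n=\|\xi_n\|$. Lemma 3.3 gives $\varepsilon_0\le C/L$.

We use two weights, $\varphi_0(s)=\lambda^s$ and $\varphi_1(s)=\min(\lambda^s,L^{-1/2}\lambda^{2s})$. Both satisfy $\lambda\varphi(s)\le\varphi(s+1)\le\lambda^2\varphi(s)$. Also,

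$$(s+\ell+1)\lambda^s/L\le C\varphi_1(s)\qquad(0\le s\le L).\tag{6}$$

**Lemma 3.4.** *If $n\le n_1$ or $h_n^B\le1-\delta$, then for $\varphi\in\{\varphi_0,\varphi_1\}$ and all $i$,*

$$E_n\varphi(e_i)\le C(\varphi(0)+y_i),\qquad\text{where }y_i=\sum_{v\ge i}\gamma^{v-i}[\xi_n]_v.\tag{7}$$

**Proof.** For $n\le n_1$, use Lemma 3.3 and $\varphi(s)\le\varphi(0)\lambda^{2s}$.

In the other case, let $f_i$ be the number of consecutive flat instructions directly above $i$, capped at $R$. Positions above $L$ count as flat. The context $z_i$ determines $f_i$, and $f_i=R$ implies $e_i=0$. Put $U_i=\varphi(e_i)w(f_i)$, so that $U_L=0$ and $\varphi(e_i)\le U_i+\varphi(0)$.

If $f_i=R$, then $U_{i-1}\le\lambda^2\varphi(0)w(0)$. Otherwise

$$U_{i-1}\le\lambda^2\varphi(e_i)\Big(w(f_i+1)+\big(w(0)-w(f_i+1)\big)\mathbf 1\{\bar I_i\in B\}\Big).$$

By (4) and (5), $E_nU_{i-1}\le\gamma E_nU_i+C(\varphi(0)+[\xi_n]_i)$. Iterating downward from $L$ proves (7). □

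**Lemma 3.5.** *If (7) holds and $\varepsilon_n\le1$, then $\|\rho_n\|\le C$, each position lies in the block with probability at most $C/L$, and*

$$\varepsilon_{n+1}\le(1+C/L)\varepsilon_n+CL^{-3/2}.$$

**Proof.** Write $\eta=\varepsilon_n+L^{-1/2}$. Since $\|y\|\le C\varepsilon_n$, (7) gives $\|\rho_n\|\le C$ and $\|(E_n\varphi_1(e_i))_i\|\le C\eta$. Grouping the values of $k$ by $i=\min S_k$ gives

$$E_n\varphi(m-1)\le\frac1L\sum_iE_n\sum_{s=0}^{e_i}\varphi(s)\le\frac CL\sum_iE_n\varphi(e_i).$$

With (6), this yields

$$E_n\lambda^m\le C,\qquad E_n(m\lambda^m)/L\le C\eta.\tag{8}$$

A given position lies in the block with probability at most $E_n\min(1,m/(L-m+1))\le2E_nm/L\le C/L$. We now bound the terms of (3).

*The operator.* By Lemma 3.1, $[K_n'\sigma]_i\le[\sigma]_i$ and

$$[K_n''\sigma]_i\le L^{-2}\sum_z\sigma(z)\sum_k\lambda^j[\rho_n]_{i+j}.$$

Here $\sum_k\lambda^j\le C\lambda^{e(z)}$, and the shifted sequence $([\rho_n]_{i+j})_i$ has norm at most $\|\rho_n\|$. Therefore $\|K_n''\sigma\|\le C\|\sigma\|/L$.

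*The measure $\Delta_n$.* Again by Lemma 3.1,

$$[\Delta_n]_i\le E_n\sum_{j<m,\ i+j\le L}\lambda^j\Big|q_m(i+j)-\frac1L\Big|\,[\rho_n]_{i+j}.\tag{9}$$

We have $\sum_t|q_m(t)-1/L|=2(m-1)/L$. Also $\sum_tq_m(t)y_t\le2\|y\|$, because $q_m(t)\le2/L$ for $t<L/2$. By (7) and (8), the average of (9) over $i$ is at most

$$\frac CL\,E_n\big[\lambda^m(m/L+\varepsilon_n)\big]\le C\eta/L.$$

Now fix $i\ge L/2$, so that $[\rho_n]_{i+j}\le C$. If $m\le3L/4$ and $t\ge L/2$, then $|q_m(t)-1/L|\le4m/L^2$. These blocks contribute at most $C\eta/L$ to (9). As $j\le L/2$, the other blocks contribute at most

$$C\lambda^{L/2}P_n(m>3L/4)\le C\lambda^{-L/4}\le C\eta/L.$$

Hence $\|\Delta_n\|\le C\eta/L$.

*The change in $\rho_n$.* By Lemma 3.1(i), a context $z$ is altered or overwritten with probability at most $C(e(z)+\ell+1)/L$, and alteration does not increase $e(z)$. So (6) gives $[\,|K_n'\rho_n-\rho_n|\,]_i\le CE_n\varphi_1(e_i)$. By (2),

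$$|\rho_{n+1}-\rho_n|\le|K_n'\rho_n-\rho_n|+K_n''\rho_n+\rho_n/L+\Delta_n,$$

and the right side has norm at most $C\eta$. Substituting the three estimates in (3) finishes the proof. □

**Lemma 3.6.** *There is $c_2>0$ such that, for $n\le N=\lfloor c_2L\log L\rfloor$, the conclusions of Lemma 3.5 hold and*

$$\varepsilon_n\le L^{-1/3},\qquad\frac1L\sum_{s<n}\varepsilon_s\le L^{-1/4},\qquad p_n(\mathrm{flat})\ge\delta/2.$$

**Proof.** Suppose that $n\le N$ and $\varepsilon_s\le L^{-1/3}$ for all $s\le n$. The bound on the sum follows. Averaging (4) over positions gives $p_s(B)\le h_s^B+\varepsilon_s$, so $h_{s+1}^B\le h_s^B+\varepsilon_s/L$. Thus $h_s^B\le1-\delta$ for $n_1\le s\le n$. Together with Lemma 3.3, this gives the bound on $p_n(\mathrm{flat})$.

Lemmas 3.4 and 3.5 now apply at every $s\le n$, with constants independent of $c_2$. Therefore $\varepsilon_{n+1}\le CL^{-1/2}\exp(Cn/L)$. This is at most $L^{-1/3}$ when $c_2$ is small and $L$ is large, which closes the induction. □

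### 3.3. *Closing the gaps*

A loose instruction can remain loose when copied, as $I_5$ does in Example 2.2. It becomes tight if it is the top of the block and the $R$ instructions below it in the donor are flat. We show that crossover creates this situation often enough.

**Lemma 3.7.** *For $n\le N$ and $i\ge L/2$, we have $P_n(I_i\text{ loose})\le C\exp(-cn/L)+CL^{-1/3}$.*

**Proof.** Count positions below 1 as flat. For $0\le s\le R$, put

$$g_n^s=\frac1L\sum_iP_n(I_i\text{ is loose and }I_{i-1},\dots,I_{i-s}\text{ are flat}).$$

If the event for $s=R$ holds at $k$, then $S_k$ consists of $k$ and its arguments, so the copy of $I_k$ is tight. Tight instructions have tight copies. The derivation of (2) therefore shows that Lemma 3.2 applies to $\sigma_n(z)=P_n(z_i=z,\ I_i\text{ loose})$, with $h_0=1$ and $b_n=g_n^0-g_n^R$. Hence both $g_n^0$ and the probability in the statement are at most $h_n+\varepsilon_n$.

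A block consisting of one flat instruction is written at a specified position with probability $p_n(\mathrm{flat})/L\ge\alpha/L$, where $\alpha=\delta/2$. If the recipient satisfies the event for $s-1$ but not for $s$, such a block at $i-s$ creates the latter event. An existing event is destroyed with probability at most $C/L$. So, for a constant $\beta\ge4$,

$$L(g_{n+1}^s-g_n^s)\ge\alpha g_n^{s-1}-\beta g_n^s\qquad(1\le s\le R).$$

Put $\kappa=(\alpha/\beta)^R$ and

$$H_n=h_n-\frac1\beta\sum_{s=1}^R(\alpha/\beta)^{R-s}g_n^s.$$

The preceding inequalities telescope, giving

$$L(H_{n+1}-H_n)\le(g_n^0-g_n^R-h_n)-(\kappa g_n^0-g_n^R)\le-\kappa h_n+\varepsilon_n\le-\kappa H_n+\varepsilon_n.$$

Thus $H_n\le\exp(-\kappa n/L)+L^{-1/3}/\kappa$. Finally, $H_n\ge h_n-g_n^0/2\ge(h_n-\varepsilon_n)/2$. □

**Proof. (of Main Theorem 3.1)** In the general case put $\pi_0=p_0$ and $\theta_n=(1-1/L)^n$. In the independent case use the given $\pi_0$ and put $\theta_n=0$. Define $\pi_{n+1}=\pi_n+(p_n-\pi_n)/L$.

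Apply Lemma 3.2 to $\rho_n^A$, with $h_0=1$ in the general case and $h_0=\pi_0(A)$ in the independent case. In the latter, $\xi_0$ accounts for the first $R$ positions. Doing the same for the complement of $A$, we obtain

$$|\rho_n^A-\pi_n(A)\rho_n|\le\theta_n\rho_n+\xi_n.\tag{10}$$

In particular $|p_n(A)-\pi_n(A)|\le\theta_n+\varepsilon_n$. Take $\pi=\pi_N$ in the general case and $\pi=\pi_0$ in the independent case. Summing increments gives

$$|\pi_n(A)-\pi(A)|\le\theta_n+L^{-1/4}\qquad(n\le N).$$

At $n=N$, these bounds and Lemma 3.6 give $\pi(\mathrm{flat})\ge\delta/4$.

By (10), for $v\ge L/2$ the joint law of $(\bar I_v,z_v)$ is within $C(\theta_n+L^{-1/4})$ of the product of $\pi$ and the law of $z_v$. This context contains the next $\ell$ types. For $s\le\ell$, induction from the top position shows that the $s$ types in (1) are within $Cs(\theta_n+L^{-1/4})$ of $\pi^{\otimes s}$. Lemma 3.7 bounds the probability that some instruction differs from its type.

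For small $c$ and $n\le cL\log L$ we have $L^{-1/4}\le\exp(-cn/L)$, so (1) follows. For $s>\ell$ the right side of (1) exceeds one. □

## 4. Effective Code and Semantics at Equilibrium

Let $\Gamma_\pi$ be the effective code of a left-infinite sequence $\dots,I_{L-1},I_L$ of independent instructions with law $\pi$.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1 and for $n\le cL\log L$, the law of the effective code is within $C\exp(-cn/L)$ of that of $\Gamma_\pi$ in total variation. Moreover,*

$$\Big|E_n|S_L|-\prod_{j=0}^{a-1}\frac1{\pi(r\le j)}\Big|\le C\exp(-cn/L).$$

**Proof.** The length of $\Gamma_\pi$ has an exponential tail, because no path crosses $a$ consecutive flat instructions. Apply (1) to the last $\lceil n/L\rceil+1$ positions and decrease $c$. This proves the first assertion.

For $s\le L/2$, Lemma 3.6 gives $P_n(|S_L|>s)\le P_n(e_{L-s}\ge s)\le C\lambda^{-s}$. Since $|S_L|\le L$, both lengths have uniform exponential tails. Their means therefore differ by at most $C\exp(-cn/L)$.

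To compute the mean length of $\Gamma_\pi$, extend the sequence to all integers. Call $v$ a *cut* if no instruction at a position $\ge v$ refers below $v$. This event depends only on positions $\ge v$ and has probability $\prod_{j<a}\pi(r\le j)$. By tightness $S_L$ is an interval. If $L+1$ is a cut, this interval starts at the preceding cut. By Kac's lemma [13], the mean return time to an event in a stationary ergodic sequence is the reciprocal of its probability. The formula follows. □

**Example 4.1.** Take binary functions, $\tau$ terminals and random initialization with window $W$. Then $\pi(r=0)=\tau^2/(\tau+W)^2$ and $\pi(r=2)=W(W-1)/(\tau+W)^2$. The equilibrium mean effective length is

$$\frac{(\tau+W)^4}{\tau^2(\tau^2+2\tau W+W)}.$$

**Corollary 4.2.** *Let $F,T$ be as in Proposition 2.1, and assume the hypotheses of Theorem 3.1. For $n\le cL\log L$, the leading form of the output has an irreducible factor of degree at least three with probability at most $C\exp(-cn/L)$.*

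**Proof.** Combine Corollary 4.1 with Proposition 2.1. □

**Remark 4.1.** Let $x_1,x_2,x_3\in T$ and initialize with window $W\ge3$. By Example 2.2, the proportion of programs computing $x_1^3+x_2^3+x_3^3$ is at least $(3(|T|+W)^2)^{-8}$. One-point, two-point and uniform crossover preserve product distributions, so they keep this proportion forever. The slp-crossover reduces it to $O(L^{-c})$ in $O(L\log L)$ generations. The obstruction does not apply to the polynomial targets tested in [1], each of which is univariate or has degree at most two.

## 5. Long-Term Behavior at Fixed Length

At fixed length the ends of the program have a slow effect of their own. We determine it near the flat populations. No locality assumption is needed here, and constants may depend on $L$ and $a$.

**Theorem 5.1.** *Fix $L>a$, and let $\omega_n$ be the probability under $\mu_n$ that some instruction is not flat. If $\omega_0>0$ is sufficiently small in terms of $L$ and $a$, then*

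$$\frac{L^2(L-a)}a\le\liminf_{n\to\infty}n\omega_n\le\limsup_{n\to\infty}n\omega_n\le L^2(L-1).$$

**Proof.** The *shape* of a program is its sequence of offset sets. Crossover acts on shapes. Denote the flat shape by $0$. Let $\nu_n$ be the law of the shape, and $Q(X,Y)$ the offspring law, both restricted to nonzero shapes. Then $\nu_{n+1}=M\nu_n+J(\nu_n,\nu_n)$, where $M$ is linear, $J$ is bilinear, and

$$M\delta_X=Q(X,0)+Q(0,X),\qquad J(\delta_X,\delta_Y)=Q(X,Y)-Q(X,0)-Q(0,Y).$$

*The linear part.* For $1\le r\le a$, let $\chi_r$ be uniform on the shapes whose only non-flat instruction is tight of rank $r$. Its position is uniform in $[r+1,L]$.

If $X$ has one non-flat instruction, of rank $r$, then $M\delta_X=(1-1/L)\delta_X+\chi_r/L$. If it has $s\ge2$, then $M\delta_X$ is supported on shapes with at most $s$. The mass on those with exactly $s$ is at most $1-s/L+1/L$, since at most one choice of $k$ copies all $s$. Thus $M$ fixes each $\chi_r$ and has spectral radius less than one modulo their span. In a suitable norm on that quotient, the norm $\zeta_n$ of $\nu_n$ satisfies

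$$\zeta_{n+1}\le\theta\zeta_n+C\omega_n^2,\qquad\theta<1.\tag{11}$$

By induction on $s$, there is a unique function $V$ on nonzero shapes with $V(X)=\langle M\delta_X,V\rangle$ and $V=1$ for $s=1$, and it is positive. It is a reproductive value in the sense of Fisher [14]. For shapes with exactly two non-flat instructions, both tight, substitution gives $V=3$ if the upper one reads the lower one, and $V=2$ otherwise.

*The quadratic part.* Take a donor with law $\chi_s$ and a recipient with law $\chi_r$, whose non-flat instruction is at $i$. With probability $1/L$ the donor's non-flat instruction is copied, to a position $t$ uniform in $[s+1,L]$. The offspring then has value $2-\mathbf 1_{0\le t-i\le s}+\mathbf 1_{1\le i-t\le r}$. Otherwise its expected value is $1-1/L$. Hence

$$\langle J(\chi_s,\chi_r),V\rangle=\frac1L\Big(\frac1L-P(i=t)-P(1\le t-i\le s)+P(1\le i-t\le r)\Big).$$

The last two terms cancel on symmetrizing in $r,s$, and $P(i=t)=1/(L-\min(r,s))$. The symmetrized value is therefore $-g_{\min(r,s)}$, where $g_r=r/(L^2(L-r))$.

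*Iteration.* Put $v_n=\langle\nu_n,V\rangle$. This is comparable to $\omega_n$, and $\zeta_n\le Cv_n$. The measure $\nu_n$ is within $O(\zeta_n)$ of $\sum_r\nu_n(\operatorname{supp}\chi_r)\chi_r$. Consequently $\omega_n=v_n+O(\zeta_n)$ and

$$-g_av_n^2-Cv_n\zeta_n\le v_{n+1}-v_n\le-g_1v_n^2+Cv_n\zeta_n.\tag{12}$$

By (11) and (12), for a small constant $c'>0$ the quantity $v_n+c'\zeta_n$ decreases by at least $g_1v_n^2/2$ as long as it is small. So $v_n\to0$ when $\omega_0$ is small. Now (12) gives $v_n>0$ and $v_{n+1}/v_n\to1$, and then (11) gives $\zeta_n/v_n\to0$. It follows that

$$g_1-o(1)\le\frac1{v_{n+1}}-\frac1{v_n}\le g_a+o(1).$$

Summing proves the theorem. □

## 6. Conclusions and Future Research

For long programs and local initial populations, we have identified the state that slp-crossover approaches during its first $cL\log L$ generations. The effective code is generated by independent tight instructions. This determines its mean length and, over $\{+,-,*\}$, excludes every polynomial whose leading form has an irreducible factor of degree three or more. These statements describe the operator alone, and do not say how strongly selection or mutation can offset its bias.

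Two questions remain open. The first is whether the gaps also close under the unrestricted initialization of [1], whose offsets have order $L$. The second is whether the smallness assumption in Theorem 5.1 can be removed. If it can, the equilibrium of Theorem 3.1 is an intermediate stage on the way to completely flat programs.
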